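# Beyond the Full Bag: The Exact Weisfeiler–Leman Dimension of Subgraph Selection Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection policy gives a Subgraph GNN a few node-marked copies of its input, and it is usually judged by how close it comes to the full bag. We show that the full bag is not an upper bound on such policies, and we determine the sharp bound. The Weisfeiler–Leman (WL) dimension of Policy-Learn with $T\ge3$ subgraphs is exactly $T$: it never exceeds $T$-WL, and it separates certain $(T-1)$-WL-equivalent graphs on every run. More generally, let a directed acyclic graph specify which earlier subgraphs each selection may read. Apart from a floor at three, the dimension is one plus the treewidth of its *skeleton* if no error is allowed, and one plus the treewidth of its *moral graph* if any positive error below $1/2$ is allowed. Finally, with unrestricted $T$, Policy-Learn identifies every graph whose bag contains two WL-distinguishable subgraphs.

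## 1 Introduction

A node-marking Subgraph GNN runs a message-passing network (MPNN) on $n$ copies of an $n$-node graph, each with one marked node, its *root*. Such models are bounded by 3-WL (Frasca et al., 2022; Qian et al., 2022). To reduce their cost, Bevilacqua et al. (2024) introduced Policy-Learn. Its selection network chooses $T$ roots in sequence, and its prediction network encodes the $T$ subgraphs independently. The prediction network receives only subgraphs from the full bag, and it does not see how their roots are related.

One would therefore expect selection to lose information. We ask: *can a few selected subgraphs reveal more than all of them, and if so, how much more?*

They can, because the choice of roots itself depends on the graph. Add an isolated node to the $4\times4$ rook's graph and to the Shrikhande graph. The resulting graphs are 3-WL-equivalent. Now consider a policy that grows a clique and selects the isolated node when it gets stuck. Its fourth root is isolated in the second graph and never in the first, which the prediction network can see.

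We show that the strength of this effect is determined by the dependencies between selections. It also depends sharply on whether errors are allowed. For example, suppose that $T-1$ roots are drawn independently and only the last is chosen adaptively. Without error, such a policy is bounded by 3-WL. With an error inverse-polynomial in $n$, it can exceed $(T-1)$-WL.

**Contributions.** We prove:

1. The full bag bounds a selection scheme if and only if the scheme is non-adaptive.
2. An exact formula for the WL dimension of every scheme, with and without error.
3. A characterization of the functions that Policy-Learn computes when $T$ is unrestricted.

## 2 Related Work

**Subgraph selection.** Zhang et al. (2023) classify full-bag Subgraph GNNs below 3-WL. Small bags have been obtained by one-shot learned sampling (OSAN; Qian et al., 2022), reinforcement learning (Kong et al., 2023), and centrality scores (Southern et al., 2025). These works aim to approach the power of the corresponding full bag. Where they exceed 3-WL, they mark several nodes in one subgraph.

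**Symmetry breaking.** Random node features give universality at a fixed graph size (Abboud et al., 2021), and two random colors already exceed any fixed WL level (Nerem et al., 2026). Nested individualization gives an unbounded hierarchy (Soeteman & ten Cate, 2025). The agents of Martinkus et al. (2023) separate the rook's and Shrikhande graphs by finding a 4-clique, which is the idea behind our opening example. In all these models the predictor has access to several distinguished nodes in the same graph. In ours, no message-passing computation contains two marks.

**Techniques.** Our graphs adapt the parity construction of Cai et al. (1992), and their equivalence proof follows the cops-and-robber approach of Dawar & Richerby (2007). It is known in logic that successive choices can recover this parity (Gire & Hoang, 1998; Lichter & Schweitzer, 2022). Bounding sums of products by treewidth is standard (Dvořák, 2010; Geerts & Reutter, 2022), and moral graphs come from Bayesian networks (Lauritzen & Spiegelhalter, 1988).

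The closest work is Bevilacqua et al. (2024). They exhibit graphs on which Policy-Learn matches the full bag with $\ell$ subgraphs, while uniform sampling needs $\Theta(\ell\log\ell)$. They also show that Policy-Learn cannot separate strongly regular graphs with equal parameters. We strengthen this picture in three ways: (i) two adaptive selections can beat any number of one-shot selections; (ii) we give matching WL bounds for every $T$; and (iii) the cause of their negative result, a bag with only one type of subgraph, is the only obstruction for large $T$.

## 3 Problem Formulation

Graphs are finite, simple, undirected and node-attributed. Let $S_u$ be the graph $G$ with $u$ marked. Let $\chi(u,v)$ be the sequence of colors that color refinement gives to $v$ in $S_u$, and let $\chi(v)$ be the corresponding sequence in $G$. Colors are named canonically, so they can be compared across graphs. The *type* of $u$ is the multiset

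$$\tau(u)=\{\!\{\chi(u,v):v\in V(G)\}\!\}.$$

Two graphs have *the same full bag* if they have the same multiset of types. By erasing marks, $\chi(u,v)$ determines $\chi(v)$. Hence $\tau(u)$ determines $\chi(u)$ and the color histogram of $G$.

The output of an MPNN at $v$ in $S_u$ is a function of $\chi(u,v)$. On a finite set of graphs, every such function is realized by an MPNN (Xu et al., 2019; Morris et al., 2019). We also use the fact that an MLP can interpolate any function on a finite set.

Policy-Learn starts with the bag $\{\!\{G\}\!\}$. At step $t$ it applies an MPNN to each member of the bag, pools the representations of each node across the bag, and scores that node with an MLP. It then chooses a root $u_t$ and adds $S_{u_t}$. Roots may repeat. Its prediction network $g$ pools over nodes and subgraphs before applying an MLP, so the graph-level prediction is a function of the *outcome* $\{\!\{\tau(u_1),\dots,\tau(u_T)\}\!\}$. We study this architecture as defined in Section 5 of Bevilacqua et al. (2024), without batch normalization, together with the following generalization.

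**Definition 1 (Schemes and policies).** A *scheme* is a directed graph $D$ on $[T]$ whose arcs $i\to t$ satisfy $i<t$. Let $P_t$ be the set of parents of $t$. At step $t$, a *$D$-policy* gives each node $v$ a real score

$$s_t\big(\chi(v),(\chi(u_i,v))_{i\in P_t}\big).$$

It draws $u_t$ either from the softmax of the scores or uniformly from the maximizers. In the second case it is *greedy*.

Policy-Learn is a policy for the complete scheme $P_t=[t-1]$, using softmax in training and argmax at test time. Independent one-shot sampling is the scheme without arcs.

The *skeleton* $U(D)$ is the undirected graph underlying $D$. The *moral graph* $M(D)$ is obtained from $U(D)$ by joining every two vertices that have a common child. We write $\operatorname{tw}$ for treewidth.

We index the WL hierarchy as in the Subgraph GNN literature, so that 2-WL has the power of color refinement. For $k\ge2$, write $G\equiv_k H$ if $k$-WL does not distinguish $G$ from $H$.

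**Definition 2 (WL dimension).** A policy and a prediction network *separate $G$ from $H$ with error $\varepsilon$* if they output $0$ on $G$ and $1$ on $H$, each with probability at least $1-\varepsilon$. Let $\dim_\varepsilon(D)$ be the least $k\ge2$ such that no $D$-policy separates a pair $G\equiv_kH$ with error $\varepsilon$.

For a greedy policy, error zero means that the answer is correct however ties are broken. The policies we construct are greedy and have integer scores. Multiplying these scores by $\lambda$ and using softmax changes the law of a run by at most $Tne^{-\lambda}$ in total variation.

**Objective.** We determine $\dim_\varepsilon(D)$ for every scheme $D$ and every $0\le\varepsilon<1/2$.

## 4 Insights: Selection Carries Information

**Two subgraphs can beat the full bag.** Let $P=C_6$, let $Q$ be two disjoint triangles, and let $\vee$ denote the complete join. Consider the 8-regular graphs

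$$G=(P\vee P)\sqcup(Q\vee Q),\qquad H=(P\vee Q)\sqcup(P\vee Q). \tag{1}$$

A mark reveals whether its own side of the join is $P$ or $Q$, but it does not reveal the opposite side. The two full bags are therefore equal. A policy can nevertheless place its second root opposite the first. The two types then agree in $G$ and differ in $H$.

**Proposition 1 (Only non-adaptive schemes are bounded by the full bag).** *If $D$ has no arcs, graphs with the same full bag have the same outcome law under every $D$-policy. If $D$ has an arc, some $D$-policy separates two such graphs with error zero. Policy-Learn does so with $T=2$.*

**Four subgraphs can beat 3-WL.** In the example of the introduction, give score $1$ to the isolated node, score $2$ to any other node adjacent to all previous roots, and score $0$ to the rest. Every clique of the rook's graph extends to a 4-clique. In the Shrikhande graph, every maximal clique is a triangle. The type of the fourth root therefore identifies the graph on every run.

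## 5 Method

We now construct, for every scheme, graphs on which it attains its largest possible WL dimension.

### 5.1 Overview

The nodes form $T$ layers, and step $t$ selects from layer $t$. A node of this layer assigns a bit to each edge at $t$ in a base graph, and its feature records the parity of these bits plus an offset $b_t$. If the roots agree on every edge, each edge bit is counted twice, so the root features sum to $\sum_t b_t$ modulo two.

Along an arc $i\to t$, the policy can enforce agreement. Two unrelated parents of a common child cannot coordinate, but the child can report that they disagree. We run $N$ copies of this experiment inside the same $T$ selections, and read the answer from a copy in which nothing was reported.

### 5.2 The Graphs

Fix $B\in\{U(D),M(D)\}$ with $k=\operatorname{tw}(B)\ge2$, and fix $N\ge1$. Form a multigraph by keeping each edge of $U(D)$ and replacing every other edge of $B$ by $k$ parallel copies. Call these copies *marriages*, and let $m$ be their number. Thus $m=0$ when $B=U(D)$. Assign each marriage to one common child of its two ends. Let $E$ be the edge set of the multigraph, and let $E(t)$ be the set of edges at $t$.

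A *state of $t$* is a pair $(x,c)$, where $x\in\mathbb F_2^{E(t)}$ and $c$ is either $\bot$ or a *report* $(e,\alpha)$. In a report, $e$ is a marriage assigned to $t$ and $\alpha\in\mathbb F_2$. If $e$ has ends $i<j$, the report asserts that $i$ gives $e$ the value $\alpha$ and that $j$ gives it the value $\alpha+1$.

For an arc $i\to t$, a state $(x',c')$ of $i$ is *compatible* with a state $(x,c)$ of $t$ if:

- $x'$ and $x$ agree on the edge $it$; and
- whenever $c$ reports a marriage $e$ with end $i$, the value $x'(e)$ is the asserted one.

For $b\in\mathbb F_2^T$, define $G_b$ as follows. Layer $t$ consists of all $N$-tuples $((x_r,c_r))_{r\in[N]}$ of states of $t$. For each arc $i\to t$, a node of layer $i$ is adjacent to a node of layer $t$ if their states are compatible in all $N$ coordinates. There are no other edges. The features of a node are its layer $t$ and the bits

$$\pi_r=b_t+\sum_{e\in E(t)}x_r(e)\pmod 2,\qquad \gamma_r=\mathbf 1[c_r\ne\bot],\qquad r\in[N].$$

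Only the features depend on $b$.

### 5.3 Selection and Prediction Networks

At step $t$, the greedy policy gives $v$ the score

$$(N+1)\Big(T\cdot\mathbf 1[v\text{ is in layer }t]+\#\{i\in P_t:v\sim u_i\}\Big)+\sum_{r}\gamma_r(v). \tag{2}$$

This needs one round of message passing in each subgraph.

The prediction network sums the features of the roots. Call a coordinate $r$ *clean* if $\sum_t\gamma_r(u_t)=0$ over the integers. The network outputs $\sum_t\pi_r(u_t)\bmod 2$ for the first clean coordinate. If there is none, it abstains, which counts as an error.

## 6 Theoretical Analysis

We first give the upper bounds, then show that they are attained, and finally remove the restriction on $T$. Full proofs are in Appendix A.

**Theorem 1 (Two upper bounds).** *Consider any $D$-policy and any $n$-node graphs $G\equiv_kH$ with $k\ge3$.*

*(a) If $k>\operatorname{tw}(M(D))$, the outcome has the same law on $G$ and $H$.*

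*(b) If $k>\operatorname{tw}(U(D))$, some outcome has probability at least $n^{-T}$ on both graphs.*

The moral graph appears in (a) because normalizing the scores couples all parents of a step. Part (b) avoids normalization. A sequence of roots with lexicographically largest scores is automatically a greedy run, and its scores are determined by pair colors along the arcs.

**Theorem 2 (The construction attains both bounds).** *In the setting of Section 5, there is a unit vector $b$ with $G_0\equiv_kG_b$, where $k=\operatorname{tw}(B)$. The networks of Section 5.3 separate $G_0$ from $G_b$ with error $(1-2^{-m})^N$, and they err only by abstaining.*

Together these give our main result.

**Theorem 3 (The WL dimension of every scheme).** *For every scheme $D$ and every $0<\varepsilon<1/2$,*

$$\dim_0(D)=\max\{3,\operatorname{tw}(U(D))+1\},\qquad \dim_\varepsilon(D)=\max\{3,\operatorname{tw}(M(D))+1\}.$$

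The table lists some instances. Any entry below 3 is to be read as 3.

| Scheme | Error zero | Error $0<\varepsilon<1/2$ |
|---|---|---|
| One-shot | $3$ | $3$ |
| Each step reads the last $w<T$ subgraphs | $w+1$ | $w+1$ |
| A batch of $p$, then a batch of $q$ that reads it | $\min\{p,q\}+1$ | $p+1$ |
| A batch of $T-1$, then one step that reads it | $3$ | $T$ |
| Complete scheme | $T$ | $T$ |

The passage between the two columns occurs at inverse-polynomial error. For fixed $D$, our graphs have $n=2^{O(N)}$ nodes, so Theorem 2 gives error $O(n^{-c})$ for some $c=c(D)>0$. By Theorem 1(b), error below $n^{-T}$ is impossible on graphs that are equivalent at level $\dim_0(D)$.

The lower bound for the complete scheme holds for the actual Policy-Learn architecture, with a very small selection network.

**Corollary 4 (Policy-Learn has WL dimension exactly $T$).** *Let $T\ge3$.*

*(a) Policy-Learn with $T$ subgraphs has the same output law on any two $T$-WL-equivalent graphs.*

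*(b) It separates, with error zero, two $(T-1)$-WL-equivalent graphs with $T2^{T-1}$ nodes and one binary feature. The selection network is a single linear layer that does not depend on $T$.*

*(c) For infinitely many $n$, it separates two $\Omega(n)$-WL-equivalent 12-regular graphs with $T=n/8$ and error zero. A scheme with just two batches does so as well.*

These statements do not say that $T$ subgraphs simulate $(T-1)$-WL on all graphs. They say that $T$-WL is the lowest level that bounds the model.

It remains to ask what limits Policy-Learn when $T$ is arbitrary. Call a graph *homogeneous* if all its nodes have the same type. Strongly regular graphs are examples. On such a graph every run has the same outcome, so selection conveys nothing. Write $G\approx H$ if $G$ and $H$ are isomorphic, or if both are homogeneous with the same type.

**Theorem 5 (Homogeneity is the only obstruction).** *Let $F$ be a real-valued function on the $n$-node graphs with features in a fixed finite set. The following are equivalent.*

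*(i) $F$ is constant on the classes of $\approx$.*

*(ii) Some policy and prediction network output $F(G)$ with probability greater than $1/2$ on every $G$.*

*(iii) Greedy Policy-Learn, with one message-passing layer in its selection network and $T=2^{O(n^2)}$, outputs $F(G)$ on every run.*

*For infinitely many $n$, some function satisfying (i) requires $T\ge2^{\Omega(n\log n)}$ in (ii).*

The policy first names the nodes by selecting them different numbers of times. Each node can then read its adjacency row from the pooled representations. Further selections encode the adjacency matrix in the number of roots of each type, and two types are enough to decode it.

## 7 Conclusions

An adaptive selection policy computes information about the graph and passes it to the prediction network through the composition of the bag. Two selections can exceed the full bag of the same prediction network, and four can exceed 3-WL. The exact WL dimension of any scheme is given by the treewidth of its skeleton or of its moral graph, according to whether errors are allowed. These results concern the existence of weights, and we make no claim that training finds them. The optimal $T$ in Theorem 5 remains open between the two stated bounds.

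## Appendix A: Proofs

We use two published characterizations.

**Logic and games** (Cai et al., 1992; Hella, 1996; see Grohe, 2021, for the indexing). For $k\ge2$, we have $G\equiv_kH$ if and only if $G$ and $H$ satisfy the same sentences of the $k$-variable counting logic $\mathsf C^k$. This holds if and only if Duplicator wins the bijective $k$-pebble game. In each round of this game, Spoiler lifts one of $k$ pebble pairs, Duplicator chooses a bijection $V(G)\to V(H)$, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism that preserves features.

**Havens** (Seymour & Thomas, 1993). If $\operatorname{tw}(B)\ge k$, one can assign to each $X\subseteq V(B)$ with $|X|\le k$ a component $\beta(X)$ of $B-X$, so that $\beta(Y)\subseteq\beta(X)$ whenever $X\subseteq Y$.

### Proof of Proposition 1

Graphs with the same full bag admit a bijection that preserves types, and hence preserves $\chi(v)$. If $D$ has no arcs, this bijection preserves all scores, so the outcome laws agree.

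Now consider the graphs in (1), and mark a node $u$. Each side of a join is 2-regular on six nodes, and each component is 8-regular on twelve nodes. By induction on the round, the side opposite $u$ is monochromatic, the other component is monochromatic, and all colors depend only on the rooted side containing $u$. Each graph has twelve nodes in copies of $P$ and twelve in copies of $Q$, so the full bags agree.

Let $A$ be the adjacency matrix. After choosing any first root $u$, give $v$ the score $10A_{uv}-(A^2)_{uv}$, which two linear message-passing layers compute. The score is $6$ on the opposite side, at most $4$ on the side of $u$, and $0$ elsewhere. The second root is therefore opposite the first.

A root $u$ lies in $(A^3)_{uu}/2$ triangles, a number that an MPNN computes from $S_u$. It equals $18$ in a copy of $P$ and $19$ in a copy of $Q$. The sum over the two roots is $36$ or $38$ in $G$, and $37$ in $H$.

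For a general scheme with an arc $i\to t$, add an isolated node to both graphs. The full bags remain equal. Let step $i$ choose any non-isolated node, let step $t$ use the score above, and let all other steps choose the isolated node. ∎

### Proof of Theorem 1

Let $f$ be a function on the $r$-tuples of $G$ and of $H$, where $r\le k$. Call $f$ *definable* if each of its level sets is defined in both graphs by one $\mathsf C^k$ formula. Since the graphs are finite, definability is preserved by:

- combining functions pointwise, provided at most $k$ variables occur in total;
- forming the multiset of values over one variable, by counting quantifiers. In particular, we may sum or maximize over one variable.

A definable function without arguments has the same value on $G$ and $H$.

The function $\chi(u,v)$ is definable. The initial color is determined by features and equality. The next color at $(u,v)$ is determined by the current one and by the multiset of current colors at $(u,w)$ for $w\sim v$, which needs three variables. On the two given graphs, finitely many rounds determine equality of the entire color sequences. It follows that $\chi(v)$ and $\tau(u)$ are definable too.

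**Lemma 6 (Variable elimination).** *Let $B$ be a graph on $[T]$ with $\operatorname{tw}(B)<k$. Let $f_j$ be definable functions whose arguments are indexed by cliques $Q_j$ of $B$. Then*

$$\sum_{u_1,\dots,u_T}\prod_j f_j\big((u_t)_{t\in Q_j}\big)$$

*has the same value on $G$ and $H$.*

*Proof.* Add edges to make $B$ chordal with clique number at most $k$. Choose a simplicial vertex $t$. The factors involving $u_t$ use only variables in the closed neighborhood of $t$, which has at most $k$ elements. Multiply these factors and sum over $u_t$. The result is definable, and its arguments form a clique of $B-t$. Repeat until no variable remains. ∎

**(a)** The set $P_t\cup\{t\}$ is a clique of $M(D)$, so it has at most $k$ elements. The score at step $t$ is therefore definable. The transition probability $p_t(v\mid (u_i)_{i\in P_t})$ depends only on the score of $v$ and the multiset of all scores, so it is definable as well. For any types $a_1,\dots,a_T$,

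$$\Pr[\tau(u_t)=a_t\text{ for all }t]=\sum_{u_1,\dots,u_T}\prod_t p_t\big(u_t\mid(u_i)_{i\in P_t}\big)\,\mathbf 1[\tau(u_t)=a_t].$$

Apply Lemma 6 with $B=M(D)$.

**(b)** The *pattern* of a tuple $(u_1,\dots,u_T)$ lists the types $\tau(u_t)$ and the colors $\chi(u_i,u_t)$ for all arcs $i\to t$. Apply Lemma 6 to indicator functions, with $B=U(D)$. It shows that $G$ and $H$ realize the same patterns.

A pattern determines the score vector, whose $t$-th entry is the score of $u_t$ at step $t$ given the earlier roots. Choose a realized pattern with lexicographically largest score vector, and realize it in either graph. Each $u_t$ then maximizes the score at step $t$. Otherwise, replacing $u_t$ by a better node would preserve the first $t-1$ entries of the score vector and increase the next one.

Under either sampling rule, any given maximizer is selected with probability at least $1/n$. The outcome of the chosen pattern therefore has probability at least $n^{-T}$ in both graphs. ∎

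### Proof of Theorem 2

**The policy recovers the parity.** Run policy (2) on any $G_b$, and suppose inductively that $u_i$ lies in layer $i$ for all $i<t$. Nodes of layer $t$ score at least $(N+1)T$. All other nodes score at most $(N+1)(T-1)+N$, which is smaller.

Some node of layer $t$ is adjacent to all parent roots: copy their bits on the incoming arcs and make no report. One additional adjacency outweighs all $N$ reports. Hence the maximizers are exactly the nodes of layer $t$ such that, in each coordinate $r$:

- $x_r$ agrees with the parent roots on the incoming arcs, and is otherwise arbitrary;
- $c_r$ is a report that is true of the parent roots if such a report exists, and is $\bot$ otherwise.

This is a product set in which the bits of $x_r$ on marriages are unconstrained. Thus, over all steps and coordinates, the bits that the roots assign to marriages are independent and uniform.

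A true report about a marriage exists exactly when its two ends disagree on it. So a coordinate is clean exactly when the ends of all $m$ marriages agree. This has probability $2^{-m}$, independently for each coordinate. In a clean coordinate the two ends of every edge of $E$ agree, and therefore

$$\sum_t\pi_r(u_t)=\sum_t b_t\pmod 2.$$

The network outputs this value unless no coordinate is clean, which has probability $(1-2^{-m})^N$.

**Shifts.** Let $\varphi\in\mathbb F_2^E$ act on a state of $t$ by adding $\varphi|_{E(t)}$ to $x$, replacing a report $(e,\alpha)$ by $(e,\alpha+\varphi(e))$, and fixing $\bot$. This preserves compatibility. Hence every $\Phi=(\varphi_1,\dots,\varphi_N)$ acts coordinatewise as an automorphism of the featureless graph underlying all $G_b$. It preserves layers and the bits $\gamma_r$. In layer $t$, it changes the parity of $x_r$ by

$$(\partial\varphi_r)_t=\sum_{e\in E(t)}\varphi_r(e).$$

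Fix a haven $\beta$ of $B$, choose $z\in\beta(\emptyset)$, and let $b=\mathbf 1_z$ be the corresponding unit vector. Suppose that for some $y\in[T]$,

$$\partial\varphi_r=\mathbf 1_z+\mathbf 1_y\quad\text{for all }r. \tag{3}$$

Then $\Phi$, viewed as a map $G_0\to G_b$, preserves all features outside layer $y$.

**Duplicator's strategy.** Duplicator maintains $\Phi$ and $y$ such that (3) holds, $\Phi$ maps every pebbled node of $G_0$ to its partner, and $y\in\beta(X)$, where $X$ is the set of pebbled layers. Since $y\notin X$, the pebbles then define a partial isomorphism. Initially, take $\Phi=0$ and $y=z$.

Suppose Spoiler lifts a pair, leaving the pebbled layers $X'$. Then $|X'|\le k-1$ and $y\in\beta(X')$. For each layer $t$, choose

$$y_t\in\beta(X'\cup\{t\})\subseteq\beta(X'),$$

and choose a path of $B$ from $y$ to $y_t$ inside $\beta(X')$.

In each coordinate $r$, the remaining pebbled nodes of $G_0$ report at most $k-1$ marriages. Marriages come in $k$ parallel copies, so the path lifts to a path in the multigraph that avoids all of these. Let $\psi_{t,r}\in\mathbb F_2^E$ be its indicator vector, and put $\Psi_t=(\psi_{t,r})_r$. Then $\partial\psi_{t,r}=\mathbf 1_y+\mathbf 1_{y_t}$. The shift $\Psi_t$ fixes every remaining pebbled node of $G_0$, because the paths avoid both its layer and the marriages it reports.

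Duplicator plays the bijection that acts as $\Phi+\Psi_t$ on layer $t$, for each $t$. If Spoiler places the pair in layer $t$, the invariant holds with $\Phi+\Psi_t$ and $y_t$. Hence $G_0\equiv_kG_b$. ∎

### Proof of Theorem 3

Theorem 1(a) excludes error below $1/2$, and Theorem 1(b) excludes error zero. This gives both upper bounds.

A single marked subgraph separates $C_6$ from two disjoint triangles, and these graphs are 2-WL-equivalent. Both dimensions are therefore at least 3. For larger values, apply Theorem 2. With $B=U(D)$ we have $m=0$, so the error is zero. With $B=M(D)$, the error is at most $\varepsilon$ for large $N$. ∎

### Proof of Corollary 4

Part (a) is Theorem 1(a) with $M(D)=K_T$.

For (b), take $B=K_T$ and $N=1$. There are no marriages, and each layer has $2^{T-1}$ nodes. Discard all features except $\pi_1$, which preserves $(T-1)$-WL equivalence. Score each node by the number of previous roots adjacent to it. This is one linear layer followed by sum pooling, and mean pooling has the same maximizers.

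Suppose the previous roots form a clique. Every unused layer contains a common neighbor of these roots, and no used layer does. The next root therefore extends the clique. After $T$ steps the roots agree on every edge of $K_T$, so their features sum to $\sum_tb_t$ modulo two.

For (c), let $B$ be a cubic bipartite expander on $T$ vertices, so that $\operatorname{tw}(B)=\Omega(T)$ (Grohe & Marx, 2009). Number one side first and direct all edges towards the other side. This is a scheme with two batches and skeleton $B$. With $N=1$, each layer has eight nodes, and each node has four neighbors in each of three layers. Theorem 2 gives the separation.

Policy-Learn realizes the same runs. Sum pooling of a constant channel provides $t$. Counting all earlier roots in (2), rather than only the parents, does not change the scores in layer $t$, and all other nodes still score less. ∎

### Proof of Theorem 5

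Clearly (iii) implies (ii). If $G\approx H$, every policy has the same outcome law on both graphs, so (ii) implies (i). For the remaining implication, call $\chi(u,u)$ the *root color* of $u$.

**Lemma 7.** *If all nodes of an $n$-node graph have root color $\kappa$, then they all have the same type, and this type is determined by $\kappa$ and $n$.*

*Proof.* A color sequence $c$ determines the number $d_{cc'}$ of neighbors with each color sequence $c'$. In the component of $u$ in $S_u$, the class sizes satisfy $n_cd_{cc'}=n_{c'}d_{c'c}$ and $n_\kappa=1$. By connectedness, $\kappa$ determines the color histogram of this component. Erasing marks gives its unmarked histogram. Since all nodes have root color $\kappa$, every component has this same unmarked histogram, and $n$ determines the number of components. The mark does not affect the other components, so $\tau(u)$ is determined. ∎

**(i) implies (iii).** Let $\mu(v)$ be the number of times $v$ has been selected, and let $a(v)=\sum_{w\sim v}\mu(w)$. One message-passing layer and sum pooling provide $(t,\mu(v),a(v))$ at each node. An MLP can therefore realize any score depending on this triple. Put

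$$W_i=(n2^n)^{i-1},\qquad \Lambda=n2^n\sum_{i=1}^nW_i,\qquad R=\Lambda+1.$$

*Phase 1: naming the nodes.* For $i=n,n-1,\dots,1$, run a block of $R2^{i-1}$ steps. When $s$ steps of the block have elapsed, give $v$ the score $\mathbf 1[\mu(v)=s]$. The first step chooses a previously unselected node, which we call $v_i$. Every later step of the block chooses $v_i$ again, because nodes from earlier blocks have multiplicity at least $R2^i$. At the end of the phase, $\mu(v_i)=R2^{i-1}$ for all $i$.

*Phase 2: encoding the graph.* This phase has $\Lambda<R$ steps. Throughout it,

$$\lfloor\mu(v_i)/R\rfloor=2^{i-1},\qquad \lfloor a(v_i)/R\rfloor=\rho_i:=\sum_{j:\,v_j\sim v_i}2^{j-1}<2^n.$$

The score of $v_i$ may thus depend on $t$, $i$ and $\rho_i$.

Divide the phase into stages $i=1,\dots,n$. Stage $i$ consists of $W_i2^n$ sweeps of $n$ steps each. In the first $W_i\rho_i$ sweeps of this stage, $v_i$ has score $2$ at every step. Apart from this rule, at step $j$ of any sweep $v_j$ has score $1$ and the other nodes have score $0$. So $v_i$ takes every step of the first $W_i\rho_i$ sweeps, and each remaining sweep selects every node once. In total, $T=R(2^n-1)+\Lambda=2^{O(n^2)}$.

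*Decoding.* The prediction network computes a one-hot encoding of the root color at each root and zero at all other nodes. Sum pooling gives, for each $\kappa$, the number $C_\kappa$ of selections with root color $\kappa$. We show that these counts determine the $\approx$-class of the input.

Every node has been selected. If only one count is nonzero, Lemma 7 applies. Otherwise, fix $\kappa$ with $C_\kappa>0$, and let $K$ be the set of indices $i$ such that $v_i$ has root color $\kappa$. Then $0<|K|<n$, and

$$C_\kappa=R\sum_{i\in K}2^{i-1}+\sum_{i=1}^nW_i\big(2^n|K|+d_i\rho_i\big),\qquad d_i=n\,\mathbf 1[i\in K]-|K|.$$

The second sum counts selections in Phase 2, so it lies in $[0,R)$. Hence $C_\kappa$ determines $K$, and then determines $\sum_iW_id_i\rho_i$.

This last sum determines $\rho$. Indeed, suppose that two candidates $\rho,\rho'$ first differ at index $i$. Modulo $W_in2^n$, their sums differ by $W_id_i(\rho_i-\rho'_i)$. This is nonzero, because $0<|d_i(\rho_i-\rho_i')|<n2^n$.

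We have recovered the adjacency matrix. The features are recovered too, since each root color includes the feature of its root. The counts thus determine the graph up to isomorphism. Only finitely many count vectors occur, so an MLP maps each of them to the required value of $F$.

**The lower bound on $T$.** Let $q\ge5$ and $n=q^2+1$. For each Latin square of order $q$, join two cells if they share a row, a column or a symbol, and add an isolated node. The main component is strongly regular with parameters $(q^2,3(q-1),q,6)$.

After marking a cell, color refinement stabilizes at four classes: the root, its neighbors, the other cells, and the isolated node. After marking the isolated node, all cells have one color. In both cases the colors depend only on $q$. The whole family therefore has just two types, and there are at most $T+1$ outcomes.

There are at least $(q!)^{2q}/q^{q^2}$ Latin squares (van Lint & Wilson, 2001, Chapter 17). A clique that is not contained in a row, a column or a symbol class has at most four cells. Every isomorphism therefore permutes these $3q$ lines, and preserves their division into three families of disjoint lines. Hence each isomorphism class arises from at most $6(q!)^3$ squares, and the family contains $2^{\Omega(n\log n)}$ non-isomorphic graphs.

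None of these graphs is homogeneous, so some $F$ satisfying (i) takes distinct values on all of them. Each value needs its own outcome, which gives $T+1\ge2^{\Omega(n\log n)}$. ∎
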